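# A short proof of Ohtsubo's theorem on associative stochastic shortest paths, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract** Ohtsubo's theorem concerns finite stochastic shortest path problems with an associative criterion, in which every stationary policy terminates and some policy has bounded cost. We give short proofs, with no further assumption, that value iteration converges, that the optimal value solves the optimality equation, and that a stationary policy is optimal. The theorem also asserts uniqueness of the solution and left continuity of an optimal policy. Both assertions are false in the stated generality, and we give counterexamples. We prove uniqueness among locally bounded solutions when the operator is monotone or its domain is bounded. For each of the seven operators listed by Ohtsubo we prove the whole theorem exactly as stated.

**Keywords:** stochastic shortest path; associative criterion; optimality equation; bounded policy; left continuous policy

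## 1. Introduction

In a stochastic shortest path problem a controller steers a finite Markov chain to a target and pays for each transition. Under an associative criterion the payments are combined by an associative operator $\circ$, such as a sum, a product or a maximum, and the mean of the result is minimized.

The additive theory was developed by Eaton and Zadeh [5] and by Bertsekas and Tsitsiklis [2], among others. Iwamoto and Fujita [6] and Maruyama [8] handled nonadditive criteria by adjoining the accumulated cost to the state. Ohtsubo [9, Theorem 3.2] applied this imbedding to a general associative operator. Assuming that one policy has bounded cost, he stated that value iteration converges, that the optimality equation has only one solution, and that some left continuous stationary policy is optimal.

That statement cannot be proved literally, because its last two assertions have counterexamples. Its proof also has a gap for ordinary operators. The comparison lemma [9, Lemma 3.4] requires a policy of bounded cost, but it is applied to minimizing policies, whose cost may be unbounded. This happens in [9, Example 5.2].

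Our proof rests on three facts. The optimal value is the least solution. A locally bounded solution lies below the value of every policy of bounded cost. Finally, when $\circ$ is monotone or its domain is bounded, policies of bounded cost come arbitrarily close to the optimum. The argument needs no comparison lemma, no continuity and no left continuous selection.

The first fact, with the optimality of minimizing rules, is proved by the classical argument of negative dynamic programming (Strauch [10]). Enclosing solutions between the optimum and a restricted optimum is the method of Bertsekas [1], the closest work that we know. He restricts to proper policies, and his two optima need not agree. The third fact, Lemma 3.3, appears to be new. It combines a switch to a worst-case policy, an idea found in Bruyère et al. [4], with domination by a multiple of the value, as in Whittle [11] and Yu and Bertsekas [12]. No result of these papers is assumed.

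Section 2 fixes the model, and Section 3 proves the corrected theorem. Section 4 recovers the original statement, including left continuity, for all the operators of [9, Example 2.1]. Section 5 contains the counterexamples.

## 2. Notations and formulation

Let $B\subset\mathbb R$ carry an associative operator $\circ$ with unit $e\in B$, such that $x\le x\circ y$ and $x\le y\circ x$ for all $x,y\in B$. In particular $e=\min B$. We call $\circ$ *monotone* if it is nondecreasing in each argument. This is assumed only where we say so.

The state set $S=\{1,\dots,K\}$, the action set $A$ and the cost set $E\subset B$ are finite. Action $a$ at state $i$ leads to state $j$ at cost $y$ with probability $p^a(j,y|i)$. If this is positive, we call $(j,y)$ an *outcome* of $(i,a)$. Let $\rho$ be the least of these positive probabilities. The target $K$ satisfies $p^a(K,e|K)=1$ for all $a$.

Write $X_n,A_n,Y_n$ for the states, actions and costs, and $\tau$ for the hitting time of $K$. For a starting point $s=(i,\lambda)\in S_B=S\times B$, put
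$$Z_n=e\circ Y_1\circ\cdots\circ Y_n,\qquad Z=Z_\tau,\qquad \Lambda_n=\lambda\circ Z_n,\qquad \xi_n=(X_n,\Lambda_n).$$
The sequence $\Lambda_n$ is nondecreasing, and it is constant from time $\tau$ on. Each $Z_n$ lies in the set $D$ of finite products of elements of $E\cup\{e\}$.

A policy chooses actions, possibly at random, from the past. We let it see the individual costs, which [9] does not. The optimal values are unaffected, since they will be attained by deterministic Markov policies on $S_B$. A rule $\delta:S_B\to A$ defines a stationary policy $\delta^\infty$, written $\delta$ in superscripts. As in [9], we assume throughout that $\tau<\infty$ almost surely under every stationary policy. Lemma 3.1 extends this to all policies. Define
$$F^\pi(s)=\mathbb E^\pi_s[\Lambda_\tau],\qquad F^*=\inf_\pi F^\pi,\qquad F_n^*(s)=\inf_\pi\mathbb E_s^\pi[\Lambda_n].$$
Thus $F_0^*(i,\lambda)=\lambda$. A policy is *optimal* if $F^\pi=F^*$ on all of $S_B$. It is *bounded at $s$* if $\mathbb P_s^\pi(\Lambda_\tau\le M)=1$ for some constant $M$. The hypothesis of Ohtsubo's theorem is

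**(H)** Some policy $\sigma$ is bounded at every $s\in S_B$.

For a real function $F$ on $S_B$, let
$$T^aF(i,\lambda)=\sum_{j,y}p^a(j,y|i)F(j,\lambda\circ y),\qquad TF=\min_aT^aF,\qquad T^\delta F(s)=T^{\delta(s)}F(s).$$
By a *solution* we mean a real function $F\ge F_0^*$ with $F=TF$ and $F(K,\lambda)=\lambda$ for all $\lambda$. We call $F$ *locally bounded* if it is bounded on each set
$$S\times\{\lambda\circ z:\ z\in D,\ \lambda\circ z\le M\},\qquad \lambda\in B,\ M\in\mathbb R.\tag{2.1}$$

Let $\mathcal F$ be the class of measurable $F:S_B\to B$ with $F\ge F_0^*$. A rule $\delta$ is *left continuous* if, for each $(i,\lambda)$, the map $\delta(i,\cdot)$ is constant on $(\lambda-\mu,\lambda]\cap B$ for some $\mu>0$. Under (H), Theorem 3.2 of [9] asserts:

(a) $F_n^*\to F^*$;

(b) $F^*$ is the unique solution in $\mathcal F$;

(c) some left continuous rule $\delta$ satisfies $T^\delta F^*=F^*$, and $\delta^\infty$ is optimal.

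## 3. Optimal value and optimal policy

We begin with two standard lemmas.

**Lemma 3.1.** *For every policy and starting point, $\mathbb P_s^\pi(\tau>nK)\le(1-\rho^K)^n$.*

*Proof.* Let $K\in U\subsetneq S$. Some state outside $U$ enters $U$ with positive probability under every action, since otherwise a stationary policy would avoid $U$ forever. Start with $U=\{K\}$ and add such states one at a time. This orders $S$ so that, from any $i\ne K$, every action leads to an earlier state with probability at least $\rho$. Whatever the past, $K$ is therefore reached within $K$ further steps with probability at least $\rho^K$. □

**Lemma 3.2.** *For every real function $F$ on $S_B$,*
$$(T^\delta)^nF(s)=\mathbb E_s^\delta[F(\xi_n)],\qquad T^nF(s)=\min_\pi\mathbb E_s^\pi[F(\xi_n)],$$
*and a deterministic Markov policy attains the minimum.*

*Proof.* All the expectations are finite sums. Given the past and $A_k=a$, the mean of $G(\xi_{k+1})$ is $T^aG(\xi_k)$. This gives the first formula. The same mean is at least $TG(\xi_k)$, with equality for a minimizing $a$. Taking $G=T^{n-k-1}F$ for $k=n-1,\dots,0$ gives the second. □

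The next lemma is needed only for uniqueness, and only when $B$ is unbounded.

**Lemma 3.3.** *Assume (H), and let $\circ$ be monotone. If $F^\delta(s)<\infty$, then there are policies $\pi_k$, each bounded at $s$, with $\limsup_kF^{\pi_k}(s)\le F^\delta(s)$.*

*Proof.* By translating $B$ and its operator we may take $e=0$. Define the worst-case costs over $n$ steps by
$$w_0(i)=e,\qquad w_n(i,a)=\max_{(j,y)}\,y\circ w_{n-1}(j),\qquad w_n(i)=\min_aw_n(i,a),$$
where the maximum is over the outcomes of $(i,a)$. They lie in $B$ and are nondecreasing in $n$. For every policy and $n\ge1$,
$$\mathbb P^\pi_{(i,\lambda)}\bigl(\Lambda_n\ge\lambda\circ w_n(i,A_0)\bigr)\ge\rho^n.\tag{3.1}$$
Indeed, at each time $k<n$ an outcome attaining $w_{n-k}(X_k,A_k)$ occurs with conditional probability at least $\rho$. When it does,
$$\Lambda_{k+1}\circ w_{n-k-1}(X_{k+1})=\Lambda_k\circ w_{n-k}(X_k,A_k)\ge\Lambda_k\circ w_{n-k}(X_k),$$
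and these relations chain to give (3.1). Taking $\pi=\sigma$ in (3.1) shows that
$$W(i,\lambda)=\sup_n\lambda\circ w_n(i)$$
is finite. Clearly $W(i,\lambda)\ge\lambda$.

Call $a$ *safe at $i$* if each $w_n(i,a)$ is at most some $w_m(i)$. An action that attains $w_n(i)$ for infinitely many $n$ is safe, so every state has a safe action. At $K$ all actions are safe. A safe action cannot increase $W$, because its outcomes satisfy
$$\lambda\circ y\circ w_n(j)\le\lambda\circ w_{n+1}(i,a)\le W(i,\lambda)\quad\text{for all }n.$$
There are finitely many unsafe pairs $(i,a)$. Hence one integer $N$ satisfies $w_N(i,a)>w_m(i)$ for all of them and all $m$. By (3.1),
$$W(i,\lambda)\le\lambda\circ w_N(i,a)\le\rho^{-N}F^\delta(i,\lambda)\quad\text{whenever }a=\delta(i,\lambda)\text{ is unsafe at }i.\tag{3.2}$$

Let $\nu$ be the first time $n\ge k$ at which $\delta$ prescribes an unsafe action. Let $\pi_k$ follow $\delta$ before $\nu$ and use safe actions from $\nu$ on. All its actions from time $k$ on are safe, so $\Lambda_\tau\le W(\xi_k)$. As $\xi_k$ takes finitely many values, $\pi_k$ is bounded at $s$.

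Likewise $\Lambda_\tau\le W(\xi_\nu)$ under $\pi_k$ if $\nu<\infty$, and this event implies $\tau>k$. The two policies agree before $\nu$. So (3.2) and the Markov property give
$$F^{\pi_k}(s)\le F^\delta(s)+\rho^{-N}\mathbb E_s^\delta[F^\delta(\xi_\nu);\nu<\infty]\le F^\delta(s)+\rho^{-N}\mathbb E_s^\delta[\Lambda_\tau;\tau>k].$$
The last term tends to $0$ by dominated convergence. □

We can now prove the main theorem.

**Theorem 3.1.** *Assume (H).*

(i) *$F_n^*=T^nF_0^*$ increases to $F^*$, and $F^*$ is the least solution.*

(ii) *There is a rule $\delta$ with $T^\delta F^*=F^*$, and $\delta^\infty$ is optimal for every such rule.*

(iii) *If $B$ is bounded or $\circ$ is monotone, then $F^*$ is the unique locally bounded solution.*

*Proof.* (i), (ii). Lemma 3.2 gives $F_n^*=T^nF_0^*$. Since $\Lambda_n\uparrow\Lambda_\tau$, these functions increase to some $G\le F^*\le F^\sigma<\infty$. As $T$ is a finite minimum of finite sums, $G=TG$. Let $\delta$ be any rule attaining this minimum. Then
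$$G(s)=\mathbb E_s^\delta[G(\xi_n)]\ge\mathbb E_s^\delta[\Lambda_n]\ \uparrow\ F^\delta(s)\ge F^*(s)\ge G(s).$$
So $G=F^*=F^\delta$, and this function is a solution. Any solution $F$ satisfies $F=T^nF\ge T^nF_0^*$, whence $F\ge F^*$.

(iii) If $B$ is bounded, so is $F^*$. If $B$ is unbounded and $\circ$ is monotone, then $F^*(i,\cdot)$ is nondecreasing by (i), hence bounded on bounded subsets of $B$. So $F^*$ is locally bounded.

Let $F$ be a locally bounded solution, and let $\pi$ be bounded at $s$. Then $F(\xi_n)$ is uniformly bounded and equals $\Lambda_\tau$ for $n\ge\tau$. By Lemmas 3.1 and 3.2,
$$F(s)=T^nF(s)\le\mathbb E_s^\pi[F(\xi_n)]\longrightarrow F^\pi(s).\tag{3.3}$$
If $B$ is bounded, take for $\pi$ the optimal policy $\delta^\infty$. Otherwise take the policies $\pi_k$ of Lemma 3.3. In both cases $F(s)\le F^*(s)$, and (i) gives equality. □

**Remark.** Suppose that $B$ is an interval and that the maps $\lambda\mapsto\lambda\circ y$ are Borel. Such conditions are implicit in [9], where $T$ is taken to preserve $\mathcal F$. Then $F^*\in\mathcal F$: it is Borel by (i), and by (ii) its values are finite means of $B$-valued variables. Choosing the first minimizing action in a fixed order makes $\delta$ Borel.

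A member of $\mathcal F$ is automatically locally bounded if $B$ is bounded, if the sets (2.1) are finite, or if it is nondecreasing in $\lambda$. The last case includes all the solutions that the uniqueness argument in [9] actually considers.

## 4. Left continuous optimal policies

Left continuity depends on the particular operator. Those of [9, Example 2.1] are the following, where $L<M$, and $L>0$ in (2), (4) and (5).

1. $\min(x+y-L,M)$ on $[L,M]$, or $x+y-L$ on $[L,\infty)$ when $M=\infty$.
2. $Lxy$ on $[1/L,\infty)$.
3. $\max(x,y)$ on $[L,M]$.
4. $x+y-Lxy$ on $[0,1/L]$.
5. $(x+y)/(1+Lxy)$ on $[0,1/\sqrt L]$.
6. On $[L,M]$: $\max(x,y)$ if $\min(x,y)=L$, and $M$ otherwise.
7. $(x+y-2xy)/(1-xy)$ on $[0,1)$.

Step 2 below adapts Blackwell's argument for discount factors near one [3] and Jaquette's comparison of moments [7].

**Theorem 4.1.** *For each of these seven operators, (H) implies (a), (b) and (c).*

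*Proof.* The set $B$ is unbounded only in case (1) with $M=\infty$ and in case (2). There $\circ$ is monotone and the sets (2.1) are finite. So Theorem 3.1 and the Remark give (a) and (b). For (c) it suffices to find a left continuous rule that minimizes $T^aF^*$.

*Step 1: case (1) with $M=\infty$, and cases (2) and (4).* Here $z\mapsto\lambda\circ z$ is affine and nondecreasing, so it commutes with averages, minima and limits. Value iteration therefore gives $F^*(i,\lambda)=\lambda\circ F^*(i,e)$ and $T^aF^*(i,\lambda)=\lambda\circ T^aF^*(i,e)$. An action that minimizes at $(i,e)$ thus minimizes at every $(i,\lambda)$, which proves (c).

*Step 2: in the remaining cases there are $\theta\in B$ and $f:S\to A$ such that $D\cap[e,\theta)$ is finite and $f(i)$ minimizes at $(i,\lambda)$ for all $\lambda\ge\theta$.*

In case (1) with $M<\infty$ and in cases (3) and (6), $D$ is finite. Take $\theta=M$ and any $f$.

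In case (5) rescale so that $L=1$. On $[0,1)$, the increasing maps $\operatorname{artanh}x$ in case (5) and $x/(1-x)$ in case (7) turn $\circ$ into addition. So $D\cap[0,\theta)$ is finite for every $\theta<1$.

Consider the functions $\lambda\mapsto\mathbb E[\lambda\circ Z]$ arising from policies that ignore $\lambda$, with any initial distribution on $S$. Of any two such functions, one is at most the other for all $\lambda$ near $1$. In case (5) this holds because they are analytic at $1$. In case (7) put $t=1/(1-\lambda)$ and $V=Z/(1-Z)$. Then $V$ is at most a constant times $\tau$, so it has an exponential moment by Lemma 3.1. For each $n$,
$$1-\mathbb E[\lambda\circ Z]=\mathbb E\frac1{t+V}=\sum_{k=0}^n\frac{(-1)^k\mathbb E[V^k]}{t^{k+1}}+O(t^{-n-2}).$$
The first moment at which the two laws differ decides the comparison for large $t$. If all moments agree, the exponential moments force the laws to agree.

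Among the finitely many $f:S\to A$ we can therefore choose one that minimizes $\sum_iF^f(i,\lambda)$ for all $\lambda$ near $1$. We can then choose $f':S\to A$ with $T^{f'}F^f=TF^f$ for all $\lambda$ near $1$. Let both properties hold on the region $\lambda\ge\theta$, where $\theta<1$.

The process never leaves this region, and on it $T^{f'}F^f\le T^fF^f=F^f$. Iteration and bounded convergence give $F^{f'}\le TF^f\le F^f$ there. The choice of $f$ forces equality. Now (3.3), applied within the region with an optimal $\pi$, gives $F^f=F^*$ there. This proves the claim.

*Step 3.* Take a minimizing rule that agrees with $f$ for $\lambda\ge\theta$. Since $\Lambda_n\ge Z_n$, from any starting point it acts as $A_n=g(X_n,Z_n)$ for some $g:S\times D\to A$ with $g(i,z)=f(i)$ whenever $z\ge\theta$. There are finitely many such $g$, and each defines a policy that ignores $\lambda$. Hence
$$T^aF^*(i,\lambda)=\sum_{j,y}p^a(j,y|i)\min_g\mathbb E_j^g[\lambda\circ y\circ Z].\tag{4.1}$$

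Call a function on $B$ *left analytic* if, for each $\lambda>e$, it agrees on some $(\lambda-\mu,\lambda]$ with a function analytic near $\lambda$. Each expectation in (4.1) is left analytic. In cases (1), (3) and (6) it is a finite combination of left continuous piecewise affine functions. In cases (5) and (7) the maps $\lambda\mapsto\lambda\circ z$ are holomorphic on $\operatorname{Re}\lambda>-1$ and on $|\lambda|<1$, respectively. They are bounded on compact subsets, uniformly in $z\in B$, so their means are holomorphic.

The difference of two left analytic functions has constant sign, possibly zero, on some $(\lambda-\mu,\lambda)$. So finite minima of such functions are left analytic, and so is (4.1). For each $\lambda>e$, the set of minimizing actions at $(i,\cdot)$ is therefore constant on some $(\lambda-\mu,\lambda)$. By left continuity its members also minimize at $\lambda$. Let $\delta(i,\lambda)$ be its first member in a fixed order of $A$, and let $\delta(i,e)$ be any minimizer. Then $\delta(i,\cdot)$ is constant on $(\lambda-\mu,\lambda]$, which proves (c). □

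## 5. Counterexamples

In each example $S=\{1,2\}$, the target is $2$, $B$ is an interval, $\circ$ is Borel and commutative, and all the hypotheses of [9, Theorem 3.2] hold.

The first example shows that (b) fails without local boundedness, even for a continuous monotone operator. Its mechanism is that of [1, Example 1].

**Example 5.1.** On $B=[0,\infty)$ let $x\circ y=x+y-xy$ if $x,y\le1$, and $x\circ y=\max(x,y)$ otherwise. There is one action, with
$$p(1,\tfrac12|1)=p(2,\tfrac12|1)=\tfrac12.$$
Condition (H) holds because $\Lambda_n\le\max(\lambda,1)$. Put $h(\lambda)=1/(1-\lambda)$ for $\lambda<1$ and $h(\lambda)=0$ otherwise. Then $h(\lambda)=\frac12h(\lambda\circ\frac12)$. Adding $h$ to $F^*(1,\cdot)$ therefore gives a second solution in $\mathcal F$.

The second example shows that monotonicity cannot be dropped from Theorem 3.1(iii) when $B$ is unbounded.

**Example 5.2.** Let $B=[1,\infty)$ with unit $1$. On $Q=\{2^n,3^n:n\ge1\}$ put $b^m\circ c^n=\max(b,c)^{m+n}$ for $b,c\in\{2,3\}$. Extend this to all $x,y>1$ by first rounding each argument up to the nearest element of $Q$. The operator is associative and $x\circ y\ge\max(x,y)$. It is not monotone, since $2\circ3=9>8=2\circ4$. Let
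$$p^{a_1}(1,2|1)=\tfrac13,\qquad p^{a_1}(2,1|1)=\tfrac23,\qquad p^{a_2}(2,3|1)=1.$$
Action $a_2$ gives (H). Put $F(2,\lambda)=\lambda$ and
$$F(1,2^n)=2^{n+1}+3^n\quad(n\ge0),\qquad F(1,3^n)=3^{n+1}\quad(n\ge1).$$
Then
$$T^{a_1}F(1,2^n)=2^{n+1}+3^n\le3^{n+1}=T^{a_2}F(1,2^n),$$
$$T^{a_1}F(1,3^n)>3^{n+1}=T^{a_2}F(1,3^n).$$
For all other $\lambda$ define $F(1,\lambda)=TF(1,\lambda)$, which involves only values already given. Thus $F$ is a solution in $\mathcal F$, bounded on bounded sets, with $F(1,1)=3$. But always using $a_1$ shows that $F^*(1,1)\le\sum_{n\ge0}\frac23\left(\frac23\right)^n=2$.

The last example shows that (c) fails even for a continuous, strictly increasing operator.

**Example 5.3.** Put $h(t)=\frac1{10}(1-t)^2\sin\frac{\pi}{1-t}$ for $0\le t<1$, and $h(t)=0$ for $t\ge1$. Since $h(0)=0$ and $|h'|<1$, the map $\varphi(t)=t+h(t)$ is an increasing homeomorphism of $B=[0,\infty)$. Let $x\circ y=\varphi(\varphi^{-1}(x)+\varphi^{-1}(y))$ and
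$$p^{a_1}(2,1|1)=1,\qquad p^{a_2}(2,0|1)=p^{a_2}(2,2|1)=\tfrac12.$$
The process ends in one step, so (H) holds. From $(1,\varphi(t))$, action $a_1$ has value $t+1$ and action $a_2$ has value $t+1+h(t)/2$. An optimal rule must choose $a_1$ where $h(t)>0$ and $a_2$ where $h(t)<0$. Both signs occur in every left neighbourhood of $1=\varphi(1)$. Hence no optimal stationary policy is left continuous.
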